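\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Proof of the Relation Between Network Computation and Functional Index Coding Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network computation problem asks that functions of the source messages be delivered over a network, and a functional index coding problem asks that they be delivered by a broadcast to clients with side information. Gupta and Rajan associated a functional index coding problem with every network computation problem on a finite acyclic network over a finite field. They proved that the network has a zero-error code if and only if the broadcast problem has one whose length is the total capacity of the links. We give a shorter proof of this theorem, for arbitrary demands and for codes that need not be linear. The edge labelings produced by a network code form a set on which every client can decode without any broadcast. The translates of this set partition the message space, which gives an index code. Conversely, the message vectors that share a most frequent codeword are the labelings produced by a network code. The proof needs no construction of decoders client by client and no lemma on the injectivity of the encoder.
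\end{abstract}

\section{Introduction}

Nodes of a communication network can often deliver more information by combining what they receive than by forwarding it \cite{Ahls}. In many applications, the sinks need only a summary of the data, such as a total or a largest reading. Designing codes for such demands is the \textit{network computation} problem. It was studied for symmetric functions in sensor networks in \cite{GiriKr}, for acyclic networks with one sink in \cite{Appu}, and for several sinks that demand a sum in \cite{Dey}.

In the \textit{index coding} problem \cite{BK}, one transmitter broadcasts to clients, each of which holds some messages (its \textit{Has-set}) and asks for others (its \textit{Want-set}). In the \textit{functional index coding} problem of \cite{FICP}, these sets may contain functions of the messages.

In \cite{ICRel}, network coding was reduced to index coding for linear codes, and in \cite{ICRel2} the reduction was proved for nonlinear codes. In \cite{GR}, Gupta and Rajan adapted the proof of \cite{ICRel2} to sinks that demand functions. In one direction, these two proofs build and check decoders for three kinds of clients. In the other, they first use a special client to show that the encoder is injective once the source messages are fixed. They then fix a codeword, turn the decoders into a network code, and check that the network reproduces the decoded values. In \cite{Ong1,Ong2}, which treat secure coding with message demands, the special client was removed. The injectivity statement remains there as a separate step, now derived from acyclicity \cite[Prop.~1]{Ong2}.

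Another line of work studies sets of message vectors that can share a codeword. These are the independent sets of the confusion graph of \cite{Alon} and of the guessing graph of \cite{GadRiis}. For multiple-unicast networks, their maximum size decides solvability \cite{Riis,GadRiis}. In \cite[Lemmas~3--5]{Maz}, such a set is extracted from an index code, and an index code is recovered, with some loss in length, by covering the message space with translates of the set. We take these ideas from those works and apply them to the construction of \cite{GR}, where the translates do not overlap and nothing is lost.

\subsection{Contributions and Organization}

The theorem is due to \cite{GR}, and the conversions between codes are those of \cite{ICRel,ICRel2,GR} up to a sign. Our contribution is a simpler argument for their correctness, which uses no earlier result.
\begin{enumerate}
\item In Section~\ref{sec_main}, we prove \cite[Th.~1]{GR} in full (Theorem~\ref{thm_main}). In the direction from network codes to index codes, one observation about translations replaces the three constructions of decoders.
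\item In the opposite direction, the injectivity step is dropped. A set of message vectors sharing a codeword lies inside the solution set of the network equations, and for a most frequent codeword a comparison of sizes shows that the two sets are equal. Acyclicity is used only to define what the edges carry.
\end{enumerate}
Section~\ref{sec_model} sets up the two problems. For completeness, Section~\ref{sec_rev} recalls the easier reduction in the reverse direction, for \textit{Has-sets} that consist of messages. Section~\ref{sec_disc} concludes the paper.

\section{Network Model}\label{sec_model}

Throughout, $\Fq$ is the field with $q$ elements and $[K]=\{1,\ldots,K\}$. Encoders and decoders are arbitrary maps. Except in Remark~\ref{rem_err}, a code must be correct for every value of the messages, so their distribution plays no role.

\subsection{Network Computation}

A network computation problem $\mathcal{F}$ is posed on a finite directed acyclic graph with a set $E$ of links and a set $T$ of sinks. A link $e$ carries a vector in $\Fq^{n_e}$. For $k\in[K]$, a message $x_k\in\Fq^{n_k}$ enters its source node along a tailless edge $\tilde e_k\notin E$. Put $N_E=\sum_{e\in E}n_e$ and
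\begin{align*}
\cX=\prod_{k\in[K]}\Fq^{n_k},\qquad \cY=\prod_{e\in E}\Fq^{n_e}=\Fq^{N_E}.
\end{align*}
Sink $t$ demands $G_t(x)$, where $G_t:\cX\to\Fq^{n_t}$ is any map.

A point $z=(x,y)\in\cX\times\cY$ is a \textit{labeling} of the edges, with $z_{\tilde e_k}=x_k$ and $z_e=y_e$ for $e\in E$. Let $In(t)$ be the set of edges entering $t$, and let $In(e)$ be the set of edges entering the tail of $e$; both may include tailless edges. For a set $A$ of edges, $z_A$ is the list of their labels.

Any choice of \textit{local encoding kernels} $f_e$ gives the equations
\begin{align}\label{eq_edge}
z_e=f_e(z_{In(e)}),\qquad e\in E.
\end{align}
Since the graph is acyclic, the links can be ordered so that each equation prescribes $z_e$ in terms of $x$ and earlier labels. Hence \eqref{eq_edge} has exactly one solution $(x,F(x))$ for each $x$. The components $F_e$ of $F$ are the \textit{global encoding kernels}, and the solution set of \eqref{eq_edge} is
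\begin{align}\label{eq_graph}
\Gamma_f=\{(x,F(x)):x\in\cX\},\qquad |\Gamma_f|=|\cX|.
\end{align}
The kernels $f_e$ and decoding functions $D_t$ form a \textit{network code} if every $z=(x,y)\in\Gamma_f$ satisfies
\begin{align}\label{eq_sink}
G_t(x)=D_t(z_{In(t)}),\qquad t\in T.
\end{align}

\subsection{Functional Index Coding}

In a functional index coding problem $\mathcal{I}$, the transmitter holds a message vector $z$. Each client $R$ knows a \textit{Has-value} $H_R(z)$ and demands a \textit{Want-value} $W_R(z)$. A \textit{functional index code of length $\ell$} consists of an encoder $\mathcal{M}$ with values in $\Fq^{\ell}$ and decoders $\hat D_R$ such that
\begin{align*}
W_R(z)=\hat D_R(\mathcal{M}(z),H_R(z))
\end{align*}
for all $z$ and $R$.

Call a set $C$ of message vectors \textit{decodable} if, on $C$, the Want-value of each client is a function of its Has-value. In other words, two points of $C$ that give a client the same Has-value also give it the same Want-value. A decoder is just one such function for each codeword $m$, extended arbitrarily to Has-values that do not occur with $m$. So $\mathcal{M}$ is the encoder of a code if and only if every fiber $\mathcal{M}^{-1}(m)$ is decodable.

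\section{From Network Computation to Functional Index Coding}\label{sec_main}

We first recall the construction in \cite[Def.~1]{GR} and then prove that it preserves solvability.

\begin{definition}\label{def_main}
Given $\mathcal{F}$, the functional index coding problem $\mathcal{I_F}$ has one message for each edge, tailless or not. Its message vector is thus an arbitrary labeling $z=(x,y)\in\cX\times\cY$. Its clients are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
\textit{Client} & \textit{Has-value} & \textit{Want-value}\\ \hline\hline
$R_e$, $e\in E$ & $z_{In(e)}$ & $z_e$\\ \hline
$R_t$, $t\in T$ & $z_{In(t)}$ & $G_t(x)$\\ \hline
$R_{\text{all}}$ & $x$ & $y$\\ \hline
\end{tabular}
\end{center}
\end{definition}

\begin{theorem}[Gupta and Rajan \cite{GR}]\label{thm_main}
The problem $\mathcal{F}$ has a network code if and only if $\mathcal{I_F}$ has a functional index code of length $N_E$.
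\end{theorem}

\begin{IEEEproof}
\textit{From a network code to an index code:} The set $\Gamma_f$ is decodable, by \eqref{eq_edge} for $R_e$, by \eqref{eq_sink} for $R_t$, and by $y=F(x)$ for $R_{\text{all}}$. Each value in the table is a list of coordinates of $z$ or a function of $x$ alone, so adding $(0,m)$ to two points does not affect whether they agree in that value. Hence every translate $\Gamma_f+(0,m)$, $m\in\cY$, is decodable. These translates are the fibers of the encoder
\begin{align*}
\mathcal{M}(x,y)=y-F(x)\in\Fq^{N_E}.
\end{align*}

\textit{From an index code to a network code:} The encoder maps $\cX\times\cY$ into $\cY$, so some fiber $C$ has at least $|\cX|$ points. Since $C$ is decodable, the clients $R_e$ and $R_t$ supply maps $f_e$ and $D_t$ for which \eqref{eq_edge} and \eqref{eq_sink} hold on $C$. Now \eqref{eq_edge} says that $C\subseteq\Gamma_f$, and $|\Gamma_f|=|\cX|$ forces $C=\Gamma_f$. So \eqref{eq_sink} holds on all of $\Gamma_f$, and these maps form a network code.
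\end{IEEEproof}

The next two remarks are not needed for the theorem. They show that the argument also yields the refinements obtained from the longer proofs.

\begin{remark}
Every decodable set lies in some $\Gamma_f$ and so has at most $|\cX|$ points. Therefore no code for $\mathcal{I_F}$ is shorter than $N_E$, and in a code of length $N_E$ every fiber has exactly $|\cX|$ points. It follows that $f_e=\hat D_{R_e}(m,\cdot)$ and $D_t=\hat D_{R_t}(m,\cdot)$ form a network code for every $m\in\cY$, as in \cite[Remark~1]{GR}. The converse never uses $R_{\text{all}}$, so this client may be deleted, as was found for message demands in \cite{Ong1}.
\end{remark}

\begin{remark}\label{rem_err}
Let $x$ have any distribution, let $y$ be uniform and independent of $x$, and allow errors. Then the best probability that all sinks are correct equals the best probability that all clients are correct with a broadcast of length $N_E$.

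To see this, let $\Gamma'$ be the part of $\Gamma_f$ on which \eqref{eq_sink} holds. If the sinks succeed with probability $p$, then $\Pr(\Gamma')=p/|\cY|$. The $|\cY|$ translates of $\Gamma'$ are decodable, equally likely, and lie in distinct fibers of $y-F(x)$, so the clients can succeed with probability at least $p$. Conversely, suppose the clients succeed with probability $p$. For some codeword, the event that it is sent and they all succeed has probability at least $p/|\cY|$. This event lies in the set $\Gamma'$ defined by the decoders at that codeword, so the sinks succeed with probability at least $p$.

For uniform messages and message demands, this statement and the choice of a codeword by averaging are due to \cite[Th.~1]{ICRel2}.
\end{remark}

\begin{example}
Take $q=2$ and the path $s_1\to s_2\to t$, whose links $e_1,e_2$ carry one bit each. Node $s_i$ generates the bit $x_i$, and $t$ demands $x_1x_2$. Write labelings as strings $x_1x_2y_1y_2$. The network code $y_1=x_1$, $y_2=y_1x_2$ has
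\begin{align*}
\Gamma_f=\{0000,\,0100,\,1010,\,1111\}.
\end{align*}
Its four translates are the fibers of the index code $(y_1+x_1,\;y_2+x_1x_2)$. The fiber of the codeword $(1,0)$ is $\{0010,\,0110,\,1000,\,1101\}$. On it, $y_1=1+x_1$ and $y_2=(1+y_1)x_2$, and the demand equals $y_2$. These relations are again a network code. \hfill$\square$
\end{example}

\section{From Functional Index Coding to Network Computation}\label{sec_rev}

This section contains the companion result of \cite[Sec.~IV]{GR}, with essentially the same proof.

\begin{definition}
Let $\mathcal{I}$ have messages $x_k\in\Fq^{n_k}$, $k\in[K]$, and suppose that every \textit{Has-set} consists of messages. Fix a positive integer $\ell$. The network of the problem $\mathcal{F_I}$ has a source $s_k$ generating $x_k$ for each $k$, two relays $v,v'$, and, for each client $R$, a sink $t_R$ demanding $W_R(x)$. Links of capacity $n_k$ lead from $s_k$ to $v$ and to each $t_R$ whose client knows $x_k$. Links of capacity $\ell$ lead from $v$ to $v'$ and from $v'$ to each sink.
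\end{definition}

\begin{proposition}[\cite{GR}]
Such a problem $\mathcal{I}$ has a functional index code of length $\ell$ if and only if $\mathcal{F_I}$ has a network code.
\end{proposition}

\begin{IEEEproof}
Given an index code, let $v$ send $\mathcal{M}(x)$ and let the sources and $v'$ forward their inputs. Then $t_R$ can apply $\hat D_R$. Given a network code, broadcast $F_{(v,v')}(x)$. Each link into $t_R$ carries a function of this broadcast or of a message known to $R$, so $R$ can compute all inputs of $t_R$ and apply $D_{t_R}$.
\end{IEEEproof}

\section{Discussion}\label{sec_disc}

We have reproved the theorem of Gupta and Rajan by comparing two sets of labelings: the solutions of the network equations, and the message vectors that share a codeword. One direction translates the first set, and the other counts the second.

The proof uses nothing about $\Fq$ except that the alphabets are finite and that the link alphabets are groups. Since any nonempty finite set can be made a cyclic group, Theorem~\ref{thm_main} holds for arbitrary finite alphabets, with $\cY$ as the broadcast alphabet. Like \cite{GR}, we have compared codes for fixed message and link sizes. We make no claim about capacity regions, or about reducing problems with functional side information to network computation.

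\end{document}
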